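# Oracle inference for Least Trimmed Squares when a normality test chooses the sub-sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least Trimmed Squares (LTS) regression needs the number $h$ of 'good' observations. Berenguer-Rico, Johansen and Nielsen proposed choosing $h$ by minimizing a skewness-kurtosis statistic. We analyze this procedure when the 'good' errors are normal and form a majority, and the 'outlier' errors lie anywhere outside their realized range. In the location-scale case, the resulting estimator is asymptotically equivalent to least squares on the 'good' observations, uniformly over the 'outliers', if the limiting proportion of 'good' observations exceeds $2/3$. Below $2/3$ it can diverge. For fixed-dimensional regression under moment and rank conditions, we prove the equivalence under two restrictions on leverage. One is necessary, and the other cannot be dropped. Under these conditions, if enough 'outliers' are close to the 'good' range, the error in $h$ has an asymmetric limit law on the scale $n^{1/2}/\log^2 n$, and the minimized statistic is asymptotically $\chi^2_1$. Finally, stopping at the first $h$ that passes the test, with a slowly growing critical value, removes the threshold $2/3$ and both restrictions. After a screening of the regressors, this rule allows 'outliers' with arbitrary leverage.

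Keywords: Kurtosis, Leverage, LTS, Normality test, Oracle property, Outliers, Post-selection inference, Robust statistics.

## 1 Introduction

Least Trimmed Squares (LTS), due to Rousseeuw (1984), fits a regression to those $h$ of the $n$ observations for which the fit is best. Berenguer-Rico, Johansen and Nielsen (2023), henceforth BJN, found a model in which LTS maximizes the likelihood. Its 'good' errors are normal, and its 'outlier' errors fall outside the range that the 'good' errors happen to span. If $h$ is the true number of 'good' observations, then under regularity conditions LTS has the *oracle property*: it is asymptotically equivalent to least squares on the 'good' observations. BJN proved this for location and scale, and Berenguer-Rico and Nielsen (2025) for regression.

In applications the true number is unknown. BJN compute a normality statistic $T_h$ from the retained residuals, take its minimizer $\hat h$, and report least squares standard errors. They argue heuristically that $\hat h/n$ is consistent. Consistency would not justify the standard errors, since $n^{1/2}$ misclassified observations can already shift the estimate by more than $n^{-1/2}$. Klooster and Nielsen (2025, §4.1) record the oracle property with an estimated $h$ as unproved.

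We prove this property and find where it fails. Let $\lambda>1/2$ be the limiting proportion of 'good' observations. In the location-scale case, the property holds uniformly over the 'outliers' if $\lambda>2/3$, and the estimator can diverge if $\lambda<2/3$.

In regression, under the moment and rank conditions of §2.3, two further issues arise. First, the joint leverage of the 'outliers' moves the threshold. We give a general sufficient condition, and the exact threshold for a two-point design. There, bounded leverage can cause failure for any $\lambda$ between $2/3$ and one. Second, the largest 'outlier' regressors must satisfy a growth condition, which is necessary and, given bounded scale estimates, sufficient. Under these conditions we also find the limit laws of $\hat h$ and $T_{\hat h}$, provided enough 'outliers' lie near the 'good' range.

Both issues disappear if one takes the first $h$ that passes the test instead of the minimizer. Combined with a screening of the regressors, this gives the oracle property with unknown $h$ and no condition on the 'outlier' regressors.

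The positive results rest on the following mechanism. A misclassified observation typically has a residual of order at least $(\log n)^{1/2}$, so it moves the fourth moment much more than the first two. Dropped 'good' observations and retained 'outliers' push the kurtosis in opposite directions, but we show that they cannot both be substantial. The failures have a different source. If many remote 'outliers' are retained, standardization shrinks the 'good' observations to a point. A distribution with a large atom can pass the test: masses $1/6,2/3,1/6$ at $-\sqrt3,0,\sqrt3$ give the first four normal moments.

Testing for outliers by skewness and kurtosis goes back at least to Ferguson (1961). Berenguer-Rico and Nielsen (2023) study such tests after outlier removal. Monitoring a statistic as the sub-sample grows is the idea of the Forward Search (Atkinson et al., 2010), and Coin (2008) does so with a normality test. Our bound on atoms is the classical Christoffel bound (Szegő, 1975). Diakonikolas et al. (2017) use Gauss–Hermite quadrature to construct distributions with normal moments, and Li (2026) applies the Christoffel function to outliers hidden from moments.

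The model and estimators are defined in §2. Sub-samples that pass the test are analyzed in §3, and the thresholds follow in §4. Limit laws are given in §5 and the first-pass rule in §6, with a discussion in §7. Proofs are in Appendices A and B.

Notation: $v'$ is the transpose of $v$, and $z^{\pm}=\max(\pm z,0)$. We write w.h.p. for "with probability tending to one".

## 2 The model and the estimators

### 2.1 Sequence of data generating processes

**Model 2.1.** *Let $y_i=\beta'x_i+\sigma\varepsilon_i$ for $i=1,\dots,n$, where the $x_i$ are deterministic $p$-vectors that include an intercept. Let $\zeta$ be a set of $h_\circ$ indices. For $i\in\zeta$, the $\varepsilon_i$ are i.i.d. $\mathsf N(0,1)$. For $j\notin\zeta$,*
$$\varepsilon_j=(\max_{i\in\zeta}\varepsilon_i+\xi_j)1_{(\xi_j>0)}+(\min_{i\in\zeta}\varepsilon_i+\xi_j)1_{(\xi_j<0)},$$
*where the $\xi_j$ are any non-zero random variables. They may depend on each other and on the 'good' errors.*

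BJN take the $\xi_j$ to be independent. Our counterexamples have non-random $\xi_j$, so they belong to their Model 3.1.

The dimension $p$ is fixed. Everything else may vary with $n$, subject to $h_\circ/n\to\lambda\in(1/2,1]$. A result that holds for every sequence of $\xi_j$ therefore holds uniformly over the 'outlier' errors.

### 2.2 The estimators

For an index set $S$, let $\hat\beta_S$ be the least squares estimator on $S$. Define $r_i=y_i-\hat\beta_S'x_i$ for all $i$, and $\hat\sigma_S^2=|S|^{-1}\sum_{i\in S}r_i^2$. The statistic of Jarque and Bera (1987) is
$$T_S=|S|\Big(\frac{\hat\kappa_3^2}{6}+\frac{\hat\kappa_4^2}{24}\Big),\qquad \hat\kappa_3=\frac1{|S|}\sum_{i\in S}\frac{r_i^3}{\hat\sigma_S^3},\qquad \hat\kappa_4=\frac1{|S|}\sum_{i\in S}\frac{r_i^4}{\hat\sigma_S^4}-3 .$$

The LTS set $S_h$ minimizes $\hat\sigma_S$ over $|S|=h$, and we write $T_h=T_{S_h}$. Fix a lower bound $\underline h\ge n/2$ with $\underline h/n\to\underline\lambda<\lambda$. The procedure of BJN is
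$$\hat h=\arg\min_{\underline h\le h\le n}T_h,\qquad \hat S=S_{\hat h},\qquad \hat\beta=\hat\beta_{\hat S},\qquad\hat\sigma=\hat\sigma_{\hat S}.$$
Ties may be broken in any measurable way.

**Definition 2.1.** *A set $S$ is stable if $|r_i|\le|r_j|$ for all $i\in S$ and $j\notin S$.*

Every LTS set is stable, since otherwise a swap would improve the fit. So is every fixed point of the concentration steps of Rousseeuw and van Driessen (2000).

**Definition 2.2.** *A data dependent set $S$ has the oracle property if*
$$\sum_{i\in\zeta}\{x_i'(\hat\beta_S-\hat\beta_\zeta)\}^2/\sigma^2=o_{\mathsf P}(1),\qquad n^{1/2}(\hat\sigma_S^2-\hat\sigma_\zeta^2)/\sigma^2=o_{\mathsf P}(1),$$
*and the eigenvalues of $(\sum_{\zeta}x_ix_i')^{-1}\sum_Sx_ix_i'$ tend to one in probability.*

The usual $t$ and Wald statistics computed from such a set have their standard limits.

### 2.3 The regressors

Let $\Sigma=h_\circ^{-1}\sum_{\zeta}x_ix_i'$ be invertible, and measure regressors by $\|x\|^2=x'\Sigma^{-1}x$.

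**Assumption 2.1.** *The 'good' regressors satisfy:*

*(i) $\sum_{i\in\zeta}\|x_i\|^4=O(n)$;*

*(ii) for some $c>0$, all large $n$ and all $v$ with $v'\Sigma v=1$, at least $n-\underline h+cn$ of them have $|v'x_i|>c$.*

**Assumption 2.2.** *For every $\eta>0$, $\sum_{j\notin\zeta}\|x_j\|^21_{(\|x_j\|^2>\eta\log n)}=o(n)$.*

**Example 2.1.** Both assumptions hold in the location-scale case $x_i=1$. Assumption 2.1 holds almost surely if the non-constant 'good' regressors are i.i.d. with a density and four moments. Assumption 2.2 holds almost surely if, in addition, the 'outlier' regressors are i.i.d. from any distribution with two moments. It also allows all 'outlier' regressors to diverge at a rate $o\{(\log n)^{1/2}\}$.

## 3 Sub-samples that pass the test

Let $H_2(z)=z^2-1$, $H_3(z)=z^3-3z$ and $H_4(z)=z^4-6z^2+3$. The variables
$$Z_3=(6h_\circ)^{-1/2}\sum_{i\in\zeta}H_3(\varepsilon_i),\qquad Z_4=(24h_\circ)^{-1/2}\sum_{i\in\zeta}H_4(\varepsilon_i)$$
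are asymptotically independent standard normals. The largest 'outlier' regressors enter through
$$\Lambda_n=n^{-1/2}\max\Big\{\sum_{j\in J}\|x_j\|^{4/3}:\ J\cap\zeta=\emptyset,\ |J|\le n^{1/2}/\log^2n\Big\}.$$

The first result does not depend on how the sub-sample was found.

**Theorem 3.1.** *Suppose Assumptions 2.1, 2.2. Let $S$ be any data dependent stable set with $|S|\ge\underline h$, $\hat\sigma_S/\sigma=O_{\mathsf P}(1)$ and $T_S=O_{\mathsf P}(1)$. Then:*

*(a) $|S\triangle\zeta|=O_{\mathsf P}(n^{1/2}/\log^2n)$ and $T_S\ge Z_3^2+o_{\mathsf P}(1)$;*

*(b) if $\Lambda_n\to0$, then $S$ has the oracle property.*

Under these conditions, an investigator may choose among the stable sets that pass the test, even after seeing the estimates, without affecting first-order inference.

**Theorem 3.2.** *Suppose Assumptions 2.1, 2.2.*

*(a) $T_{h_\circ}=Z_3^2+Z_4^2+o_{\mathsf P}(1)$. If $\max_{j\notin\zeta}\|x_j\|=o(n^{1/10})$, then $S_{h_\circ}$ has the oracle property.*

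*(b) If $\hat\sigma/\sigma=O_{\mathsf P}(1)$ and $\Lambda_n\to0$, then $\hat S$ has the oracle property.*

*(c) If $\Lambda_n\not\to0$, there are non-random $\xi_j$ for which $\hat S$ does not have the oracle property.*

**Example 3.1.** We have $\Lambda_n\to0$ if $\max_{j\notin\zeta}\|x_j\|=o\{(\log n)^{3/2}\}$. This covers i.i.d. regressors with normal or exponential tails. For i.i.d. log-normal regressors and $\lambda<1$, $\Lambda_n$ diverges, while part (a) still applies. The condition $\Lambda_n\to0$ is therefore a cost of using $\hat h$ in place of $h_\circ$.

## 4 Thresholds for the amount of contamination

It remains to decide when $\hat\sigma/\sigma$ is bounded.

### 4.1 The location-scale case

Here Assumptions 2.1, 2.2 hold and $\Lambda_n\to0$.

**Theorem 4.1.** *Consider the model $y_i=\mu+\sigma\varepsilon_i$.*

*(a) If $\lambda>2/3$, then $\hat S$ has the oracle property for every choice of the $\xi_j$.*

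*(b) If $1/2<\lambda<2/3$, there are non-random $\xi_j$ for which $|\hat\mu-\mu|/\sigma$ and $\hat\sigma/\sigma$ diverge in probability, and $\hat h/n$ is inconsistent for $\lambda$.*

*(c) Let the $\xi_j$ be i.i.d. from a distribution not depending on $n$, and restrict the search to $h\le\bar\lambda n$, where $1/2<\lambda<\bar\lambda<1$. Then the selected set has the oracle property.*

Part (c) proves the consistency conjectured by BJN in the setting of their simulations, with no condition on the 'outlier' distribution. The 'outliers' in part (b) vary with $n$, so $2/3$ is the threshold for uniform validity.

### 4.2 Regression

Let $\ell(S)$ be the largest eigenvalue of $(\sum_Sx_ix_i')^{-1}\sum_{S\setminus\zeta}x_ix_i'$. This is the joint leverage of the 'outliers' in $S$. Define
$$\ell^*=\limsup_{n\to\infty}\max_{|S|\ge h_\circ}\ell(S),\qquad \Psi(q)=1-q-\{2q(1-q)\}^{1/2}.$$
The function $\Psi$ decreases from one to zero on $[0,1/3]$.

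**Theorem 4.2.** *Suppose Assumptions 2.1, 2.2, $\lambda>3/4$ and $\ell^*<\Psi\{(1-\lambda)/\lambda\}$. Then $\hat\sigma/\sigma=O_{\mathsf P}(1)$ for every choice of the $\xi_j$. Hence $\hat S$ has the oracle property for every such choice if and only if $\Lambda_n\to0$.*

With 10% 'outliers' the requirement is $\ell^*<4/9$. This condition is only sufficient. For the following design we have the exact threshold.

**Theorem 4.3.** *Let $x_i=(1,\pm1)'$ for $i\in\zeta$ and $x_j=(1,\pm L)'$ for $j\notin\zeta$, where $L\ge1$ is fixed and the signs are balanced in each group up to one observation. Let $2/3<\lambda<1$ and $\underline\lambda>1-\lambda/2$. Put $\ell_L=(1-\lambda)L^2/\{\lambda+(1-\lambda)L^2\}$.*

*(a) If $\ell_L<\Psi(1-\lambda)$, then $\hat S$ has the oracle property for every choice of the $\xi_j$.*

*(b) If $\ell_L>\Psi(1-\lambda)$, there are non-random $\xi_j$ for which $\hat\sigma/\sigma$ and the length of $(\hat\beta-\beta)/\sigma$ diverge in probability.*

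For $L=1$ the 'outliers' have the same regressors as the 'good' observations, and the threshold is $\lambda=(3+\sqrt3)/6\approx0.79$. The same constant occurs in kurtosis-based clustering (Peña and Prieto, 2001). For any $\lambda$ in the theorem, part (b) applies once $L$ is large enough.

## 5 Limit laws for $\hat h$ and $T_{\hat h}$

**Theorem 5.1.** *Suppose Assumptions 2.1, 2.2.*

*(a) $T_{\hat h}\le Z_3^2+(Z_4^-)^2+o_{\mathsf P}(1)$, with equality if $h_\circ=n$.*

*(b) Suppose also that $\hat\sigma/\sigma=O_{\mathsf P}(1)$ and $\Lambda_n\to0$. Suppose there are at least $n^{1/2}$ 'outliers', and the $\lceil n^{1/2}\rceil$-th smallest $|\xi_j|$ is $o_{\mathsf P}\{(\log n)^{1/2}\}$. Then*
$$\frac{\log^2n}{(24h_\circ)^{1/2}}(\hat h-h_\circ)=-Z_4^++\tfrac14Z_4^-+o_{\mathsf P}(1),\qquad T_{\hat h}=Z_3^2+o_{\mathsf P}(1).$$

The condition on the $\xi_j$ holds if $\lambda<1$ and they are i.i.d. from a fixed distribution. The factor $1/4$ arises because the dropped 'good' errors are near $\pm(\log n)^{1/2}$ and the retained 'outliers' are near $\pm(2\log n)^{1/2}$. The proof also covers the restricted search of Theorem 4.1(c).

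BJN (§8.2) compare $T_{\hat h}$ with $\chi^2_2$. This is conservative. By part (a), the least favourable limit is the equal mixture of $\chi_1^2$ and $\chi_2^2$, whose 5% critical value is 5.14 rather than 5.99.

**Example 5.1.** For $n=12800$ and $\lambda=0.8$, the limit law gives $\hat h-h_\circ$ a mean of $-1.7$ and a standard deviation of $3.7$. The two designs in Table 7.3 of BJN have simulated means $-0.6$ and $-1.3$, and standard deviations $4.4$ and $3.2$.

## 6 Stopping at the first pass

The failures above all occur at $h>h_\circ$. They can be avoided by reading the statistics from the left. Choose $c_n\to\infty$ with $c_n=o(\log^2n)$, for instance $c_n=\log n$, and let
$$\tilde h=\min\{h\ge\underline h:\ T_h\le c_n\},$$
with $\tilde h=n$ if no $h$ qualifies.

**Theorem 6.1.** *Suppose Assumptions 2.1, 2.2. For every choice of the $\xi_j$, the set $S_{\tilde h}$ has the oracle property and w.h.p. contains no 'outlier'. Further, $h_\circ-\tilde h=O_{\mathsf P}\{(nc_n)^{1/2}/\log^2n\}$.*

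The proof uses only that the $S_h$ are stable and that $\max_{\underline h\le h\le h_\circ}\hat\sigma_{S_h}/\sigma=O_{\mathsf P}(1)$. Exact LTS can therefore be replaced by concentration steps, iterated to a fixed point from any common initial estimator with bounded standardized error.

Assumption 2.2 can be removed by screening. Let $V$ be the matrix of smallest determinant among $\underline h^{-1}\sum_Sx_ix_i'$ with $|S|=\underline h$. This is an uncentred minimum covariance determinant estimator. Choose $a_n\to\infty$ with $a_n=o(\log n)$, and delete all observations with $x_i'V^{-1}x_i>a_n$.

**Theorem 6.2.** *Suppose Assumption 2.1. Apply the first-pass rule, with the same $\underline h$, to the screened sample. The selected set has the oracle property, relative to the original $\zeta$, for all 'outlier' regressors and every choice of the $\xi_j$.*

## 7 Discussion

**A puzzle in the simulations.** BJN found, without an explanation, that $\hat h$ performs much worse for $\lambda=0.7$ than for $\lambda=0.8$ with symmetric 'outliers'. The following calculation is heuristic. A standard normal distribution mixed with total mass $q$ at $\pm t$ has zero fourth cumulant when $q=(t^4-6t^2+3)/\{3(t^2-1)^2\}$, which tends to $1/3$ for large $t$. Their search stops at $0.9n$, so $q$ can reach $2/9$ for $\lambda=0.7$ but only $1/9$ for $\lambda=0.8$. The spurious zero stays in the search range until $t=3.67$ in the first case and $t=2.73$ in the second. As normal extremes grow slowly, these values correspond to very different sample sizes.

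**What remains open.** We have not treated the boundary cases $\lambda=2/3$ and $\ell_L=\Psi(1-\lambda)$, or Theorem 4.1(c) with an unrestricted search when $\lambda\le2/3$. The exact threshold for a general design is also open.

**The role of the model.** All results need normal 'good' errors and 'outliers' outside their range. A small $T_{\hat h}$ does not verify these assumptions, since $h$ has been tuned to remove the excess kurtosis.

## A Proofs for sets with bounded scale

### A.1 Notation and consistency

Assumptions 2.1, 2.2 are in force, except in the proof of Theorem 6.2. By equivariance, take $\beta=0$, $\sigma=1$ and $\Sigma=I_p$.

Let $b=(2\log n)^{1/2}$. The extreme 'good' errors are $\pm b\{1+o_{\mathsf P}(1)\}$. We may therefore work on the event where $|\varepsilon_i|\le1.05b$ for $i\in\zeta$ and $|\varepsilon_j|\ge0.95b$ for $j\notin\zeta$. For random $Y$, the notation $X=o_{\mathsf P}(Y)$ means $|X|\le o_{\mathsf P}(1)Y$ w.h.p., and similarly for $O_{\mathsf P}$. Positive constants $c,C$ may change between lines. The assumptions imply
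$$\max_i\|x_i\|=o(n^{1/2}),\qquad\sum_{j\notin\zeta}\|x_j\|^2=o(nb^2).$$

Let $S$ be a data dependent stable set of size $h\ge\underline h$. Write
$$d=\hat\beta_S,\quad s=\hat\sigma_S,\quad w_i=x_i'd,\quad r_i=\varepsilon_i-w_i,\quad\rho=\max_{i\in S}|r_i|,$$
and $d_\circ=\hat\beta_\zeta=O_{\mathsf P}(n^{-1/2})$. The dropped 'good' observations are $D=\zeta\setminus S$, and the retained 'outliers' are $R=S\setminus\zeta$. Split $R$ into $R_0=\{j\in R:|r_j|\le0.9b\}$ and $R_1=R\setminus R_0$. For an index set $I$, let $A_I=\sum_Ir_i^4$ and $B_I=\sum_Ir_i^2$, and put
$$A=A_D+A_R,\qquad B=B_D+B_R,\qquad K=|D|+|R|.$$

The normal equations give
$$h_\circ(d-d_\circ)=\sum_Rx_jr_j-\sum_Dx_ir_i.\tag{A.1}$$
By Assumption 2.1(ii), $c^3n\|d\|^2\le\sum_{S\cap\zeta}w_i^2\le2ns^2+2\sum_\zeta\varepsilon_i^2$. Thus, on the event $\sum_\zeta\varepsilon_i^4\le4n$, which holds w.h.p.,
$$\|d\|\le C(1+s).\tag{A.2}$$
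Comparison with the $h$ smallest squared 'good' errors shows that LTS sets satisfy
$$\hat\sigma_{S_h}^2\le h_\circ^{-1}\sum_\zeta\varepsilon_i^2\qquad\text{for all }h\le h_\circ.\tag{A.3}$$

Call $S$ *regular* if $s=O_{\mathsf P}(1)$ and $K+B=o_{\mathsf P}(n)$.

**Lemma A.1.** *Suppose $s=O_{\mathsf P}(1)$. Then $|R|=O_{\mathsf P}(n/b^2)$ and $\sum_R\|x_j\|^2=o_{\mathsf P}(n)$. Moreover, $S$ is regular under either of these conditions:*

*(a) $T_S=o_{\mathsf P}(n)$;*

*(b) $h=h_\circ+o_{\mathsf P}(n)$, and either $h\le h_\circ$ or $s^2\le1+o_{\mathsf P}(1)$.*

*Proof.* By (A.2), $d=O_{\mathsf P}(1)$, so $A_\zeta=O_{\mathsf P}(n)$. Each $j\in R$ has $|r_j|\ge b/3$ or $\|x_j\|\|d\|\ge b/2$. There are at most $9ns^2/b^2$ of the first kind, and $o_{\mathsf P}(n/b^2)$ of the second by Assumption 2.2. That assumption also gives $\sum_R\|x_j\|^2\le\eta b^2|R|+o(n)$ for each $\eta>0$. This proves the first claims.

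(a) We first show that $\rho\to\infty$ in probability. Otherwise, for some $M$, the event $\{\rho\le M,\|d\|\le M\}$ has probability bounded away from zero along a subsequence. Work on that event. There, $R$ contributes $o_{\mathsf P}(n)$ to $\sum_Sw_ir_i$ and to $\sum_Sr_i^k$ for $0\le k\le4$.

Consider the functions $r^k1_{(|r|\le\rho)}$ and $wr1_{(|r|\le\rho)}$ of $(x,\varepsilon)$, indexed by $\|d\|,\rho\le M$, and their versions with strict inequality. They form VC classes with envelope $F=C(1+\|x\|)$. For independent observations, the expected supremum of a centred sum over such a class is at most $C(\sum\mathsf EF^2)^{1/2}$ (Pollard, 1990, §7). Hence ties at $|r_i|=\rho$ are negligible, and sums over $S\cap\zeta$ equal the corresponding expectations, evaluated at $(d,\rho)$, up to $o_{\mathsf P}(n)$.

Taking $k=0$ shows that $\rho$ is bounded away from zero. With $\varphi$ the normal density, the equation $\sum_Sw_ir_i=0$ gives
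$$\sum_\zeta g(w_i,\rho)=o_{\mathsf P}(n),\qquad g(w,\rho)=w\int_0^\rho t\{\varphi(t-w)-\varphi(t+w)\}\,dt.$$
The function $g$ is continuous, and positive for $w\neq0$. By Assumption 2.1, a positive fraction of the 'good' observations have $c\|d\|\le|w_i|\le C$. Hence $d=o_{\mathsf P}(1)$.

Up to $o_{\mathsf P}(1)$, the retained moments are therefore the moments $m_k$ of a standard normal truncated to $[-\rho,\rho]$. Integration by parts gives $m_4=3m_2-(1-m_2)\rho^2$, so
$$m_4-3m_2^2=(1-m_2)(3m_2-\rho^2)<0.$$
Here $m_2<\rho^2/3$ because the density decreases in $|t|$. As $\rho$ ranges over a compact subset of $(0,\infty)$, this contradicts $T_S=o_{\mathsf P}(n)$.

So $\rho\to\infty$, and $|D|\le A_\zeta/\rho^4=o_{\mathsf P}(n)$. Also, $A\le A_\zeta+hs^4(3+\hat\kappa_4)=O_{\mathsf P}(n)$. Thus $B\le(KA)^{1/2}=o_{\mathsf P}(n)$.

(b) We have $|D|=|R|+h_\circ-h=o_{\mathsf P}(n)$, so $B_D\le(|D|A_\zeta)^{1/2}=o_{\mathsf P}(n)$. If $h\le h_\circ$, then $|R|\le|D|$, and stability gives $B_R\le B_D$. In the other case, use
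$$B_R=hs^2-B_\zeta+B_D\le hs^2-h_\circ\hat\sigma_\zeta^2+B_D.\tag{A.4}$$
□

### A.2 The two kinds of misclassification cannot cancel

**Lemma A.2.** *Let $S$ be regular, $\rho_*=\min(\rho,0.9b)$ and $k=(h_\circ-h)^+$. Then $\rho_*\to\infty$ in probability, and:*

*(a) $n\|d\|^2=O_{\mathsf P}(1)+o_{\mathsf P}(B)$;*

*(b) $b^2|R_0|+B_{R_0}+\sum_{D\cup R}w_i^2=o_{\mathsf P}(1+B)$;*

*(c) $B\le2A/\rho_*^2+o_{\mathsf P}(1)$ and $K\le2A/\rho_*^4+o_{\mathsf P}(1)$, so that $B+K=o_{\mathsf P}(1+A)$;*

*(d) $\min(A_D,A_R)=O_{\mathsf P}(n^{2/5})+o_{\mathsf P}(A)$;*

*(e) $A_D=O_{\mathsf P}(n^{2/5}+b^4k+n\|d\|^4)$, and if $h\le h_\circ$ then $A=O_{\mathsf P}(n^{2/5}+b^4k)$.*

*Proof.* Lemma A.1 and Assumption 2.1(i) give
$$\sum_{D\cup R}\|x_i\|^2=o_{\mathsf P}(n).\tag{A.5}$$
The Cauchy–Schwarz inequality in (A.1) gives (a). Hence $d=o_{\mathsf P}(1)$ and $n\|d\|^4=o_{\mathsf P}(1+B)$. For each $M$, a positive fraction of the 'good' observations then have $|r_i|>M$ w.h.p. Since $|D|=o_{\mathsf P}(n)$, we get $\rho\to\infty$.

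Part (b) follows from (a) and (A.5), because $j\in R_0$ implies $|w_j|\ge b/20\ge|r_j|/18$. Part (c) follows from (b), because $|r_i|\ge\rho_*$ on $D\cup R_1$. For (d) and (e), we consider two events.

1. *The event $\rho>0.9b$.* If $i\in D$ and $|\varepsilon_i|\le0.8b$, then $|w_i|\ge|r_i|/9$. Therefore
$$A_D\le C\sum_\zeta\varepsilon_i^41_{(|\varepsilon_i|>0.8b)}+C\sum_\zeta w_i^4=O_{\mathsf P}(n^{2/5}+n\|d\|^4),\tag{A.6}$$
since the first sum has expectation $O(n^{0.36}b^3)$. This gives (d) and the first claim in (e).

2. *The event $\rho\le0.9b$.* Now $R=R_0$ and $\rho_*=\rho$. By (b) and (c),
$$A_R\le\rho^2B_{R_0}=o_{\mathsf P}\{\rho^2(1+B)\}=o_{\mathsf P}(b^2+A),$$
which gives (d). Next, $|D|\le k+|R_0|$ and $B_D\le3b^2|D|+2\sum_Dw_i^2$. By (b), $B\le3b^2k+o_{\mathsf P}(1+B)$. So $B$ and $b^2|D|$ are $O_{\mathsf P}(1+b^2k)$. The first claim in (e) follows from $A_D\le Cb^4|D|+Cn\|d\|^4$.

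Finally, if $h\le h_\circ$, stability gives $A\le2A_D$, and the term $n\|d\|^4=o_{\mathsf P}(1+A)$ can be absorbed. □

**Lemma A.3.** *Let $S$ be regular. Then*
$$h(s^2-1)=\sum_\zeta H_2(\varepsilon_i)+O_{\mathsf P}(1+B+K),\tag{A.7}$$
$$A=O_{\mathsf P}\{n^{1/2}(1+T_S^{1/2})\}.\tag{A.8}$$
*If $A=O_{\mathsf P}(n^{1/2})$, then*
$$T_S=Z_3^2+\Big\{Z_4+\frac{A_R-A_D}{(24h_\circ)^{1/2}}\Big\}^2+o_{\mathsf P}(1).\tag{A.9}$$

*Proof.* For $k=2,3,4$, expand $\sum_\zeta H_k(\varepsilon_i-w_i)$ in powers of $w_i$. Since $H_k'(\varepsilon_i)$ has mean zero, the linear term is $O_{\mathsf P}(n^{1/2}\|d\|)$. The higher terms are $O_{\mathsf P}(n\|d\|^2)$ by Assumption 2.1(i). By Lemma A.2(a),
$$\sum_SH_k(r_i)=\sum_\zeta H_k(\varepsilon_i)+\sum_RH_k(r_j)-\sum_DH_k(r_i)+O_{\mathsf P}(1)+o_{\mathsf P}(B).$$
The case $k=2$ is (A.7). It implies $s=1+o_{\mathsf P}(1)$ and $h(s^2-1)^2=O_{\mathsf P}(1)+o_{\mathsf P}(B+K)$.

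The retained residuals sum to zero, so
$$\sum_SH_3(r_i)=hs^3\hat\kappa_3,\qquad\sum_SH_4(r_i)=hs^4\hat\kappa_4+3h(s^2-1)^2.$$
By Lemma A.2(c) and Hölder's inequality, $\sum_{D\cup R}|r_i|^m=o_{\mathsf P}(1+A)$ for $0\le m\le3$. Hence
$$hs^3\hat\kappa_3=(6h_\circ)^{1/2}Z_3+O_{\mathsf P}(1)+o_{\mathsf P}(A),$$
$$hs^4\hat\kappa_4=(24h_\circ)^{1/2}Z_4+A_R-A_D+O_{\mathsf P}(1)+o_{\mathsf P}(A).$$
These give (A.9). They also give $|A_R-A_D|=O_{\mathsf P}\{n^{1/2}(1+T_S^{1/2})\}+o_{\mathsf P}(A)$. Since $A=|A_R-A_D|+2\min(A_D,A_R)$, Lemma A.2(d) yields (A.8). □

### A.3 From fourth moments to the oracle property

**Lemma A.4.** *Let $S$ be regular with $A=o_{\mathsf P}(n^{1/2}b^2)$. Then:*

*(a) $\rho\ge\{2^{-1/2}-o_{\mathsf P}(1)\}b$, $B=O_{\mathsf P}(A/b^2)+o_{\mathsf P}(1)$ and $K=O_{\mathsf P}(A/b^4)+o_{\mathsf P}(1)$, while $n\|d\|^4$ and $\max_\zeta|w_i|$ are $o_{\mathsf P}(1)$;*

*(b) $\sum_D\|x_i\||r_i|=o_{\mathsf P}(n^{1/2})$;*

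*(c) if $\sum_{R_1}\|x_j\||r_j|=o_{\mathsf P}(n^{1/2})$, then $S$ has the oracle property, $\max_{i\le n}|w_i|=o_{\mathsf P}(1)$, and $R_0$ is empty w.h.p.;*

*(d) the condition in (c) holds if $A=O_{\mathsf P}(n^{1/2})$ and $\Lambda_n\to0$.*

*Proof.* (a) Lemma A.2 gives $\|d\|=o_{\mathsf P}(bn^{-1/4})$. Let $E=\{i\in\zeta:\|x_i\|>n^{1/5}\}$. By Assumption 2.1(i), $|E|=O(n^{1/5})$ and $\sum_E\|x_i\|=O(n^{2/5})$. On $\zeta\setminus E$ we have $|w_i|\le1/b$ w.h.p.

For $k_n=n^{1/2}b^{2}$ or $k_n=n^{1/2}b^{-2}$, define $t_n$ by $n\mathsf P\{|\mathsf N(0,1)|>t_n\}=k_n$. In both cases $t_n/b\to2^{-1/2}$. The number of $i\in\zeta\setminus E$ with $|\varepsilon_i|>t_n$ is $\{\lambda+o_{\mathsf P}(1)\}k_n$. Hence
$$|D|=o_{\mathsf P}(k_n)\quad\text{implies}\quad\rho\ge t_n-1/b\ \text{ w.h.p.}\tag{A.10}$$
By Lemma A.2(c), this applies with $k_n=n^{1/2}b^2$, which gives the bound on $\rho$. The bounds on $B$ and $K$ follow from Lemma A.2(c). In particular $B=o_{\mathsf P}(n^{1/2})$, so $\sum_\zeta w_i^4\le Cn\|d\|^4=o_{\mathsf P}(1)$ by Lemma A.2(a).

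(b) By (a), (A.10) also applies with $k_n=n^{1/2}b^{-2}$. So w.h.p. every $i\in D\setminus E$ has $|\varepsilon_i|\ge t_n-2/b$. By Mill's ratio, each such event has probability $O(k_n/n)$. Markov's inequality gives $\sum_D\|x_i\|=O_{\mathsf P}(n^{1/2}b^{-2})$. Since $|r_i|\le2b$ on $D$ w.h.p., (b) follows.

(c) On $R_0$ we have $|r_j|\le18|w_j|$. By (A.5), $R_0$ contributes $o_{\mathsf P}(n\|d\|)$ to (A.1). Thus $d-d_\circ=o_{\mathsf P}(n^{-1/2}+\|d\|)$, and so $d-d_\circ=o_{\mathsf P}(n^{-1/2})$. The other requirements of Definition 2.2 follow from (A.7) and (A.5). Finally, $\max_i|w_i|\le\|d\|\max_i\|x_i\|=o_{\mathsf P}(1)$, whereas $|w_j|\ge b/20$ on $R_0$.

(d) We have $|R_1|=O_{\mathsf P}(n^{1/2}/\log^2n)$, so $R_1$ is a union of $O_{\mathsf P}(1)$ sets of the size allowed in $\Lambda_n$. By Hölder's inequality,
$$\sum_{R_1}\|x_j\||r_j|\le A^{1/4}\Big(\sum_{R_1}\|x_j\|^{4/3}\Big)^{3/4}=O_{\mathsf P}(n^{1/2}\Lambda_n^{3/4}).\qquad\square$$

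### A.4 Proofs for §3

**Proof of Theorem 3.1.** The set is regular by Lemma A.1(a), and $A=O_{\mathsf P}(n^{1/2})$ by (A.8). Apply (A.9) and Lemma A.4. □

**Proof of Theorem 3.2.** (a) The set $S_{h_\circ}$ is regular by (A.3) and Lemma A.1(b). Lemma A.2(e) gives $A=O_{\mathsf P}(n^{2/5})$. Apply (A.9), and Lemma A.4(c) with $\sum_{R_1}\|x_j\||r_j|\le A\max_{j\notin\zeta}\|x_j\|$.

(b) Since $T_{\hat h}\le T_{h_\circ}=O_{\mathsf P}(1)$, Theorem 3.1 applies.

(c) Pass to a subsequence with $\Lambda_n\ge c_0>0$ on which one of the following cases always holds. In each case we choose a set $J$ of 'outliers' and a unit vector $v$.

1. *Some 'outlier' has $\|x_j\|\ge n^{3/8}$.* Take $J=\{j\}$, $v=x_j/\|x_j\|$ and $\xi_j=n^{1/8}$.

2. *No 'outlier' does.* Start from a set attaining $\Lambda_n$. Discard its members with $\|x_j\|^{4/3}<(c_0/2)\log^2n$, which removes at most $c_0n^{1/2}/2$ from the sum. For some coordinate vector $v$, the members with $|v'x_j|\ge\|x_j\|/p^{1/2}$ carry at least a fraction $1/p$ of the remaining sum. Each term is at most $n^{1/2}$, so these members contain a set $J$ with $\sum_J\|x_j\|^{4/3}$ of exact order $n^{1/2}$. Take $\xi_j=\operatorname{sign}(v'x_j)\|x_j\|^{1/3}$ on $J$. Then $|\varepsilon_j|$ has exact order $\|x_j\|^{1/3}$.

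Put $\xi_j=n$ for all other 'outliers'. In both cases, w.h.p.,
$$c\le\alpha:=(24h_\circ)^{-1/2}\sum_J\varepsilon_j^4\le C,\qquad v'x_j\varepsilon_j\ge c\varepsilon_j^4\quad(j\in J).\tag{A.11}$$
A set with $s=O_{\mathsf P}(1)$ has $R\subset J$ w.h.p., since by (A.2) any other 'outlier' has a residual above $n/2$.

At $h=h_\circ+|J|$, comparison with $\zeta\cup J$ gives $s^2\le1+o_{\mathsf P}(1)$. Hence $S_h$ is regular and equals $\zeta\cup J$ w.h.p. Its residuals satisfy $r_j=\varepsilon_j\{1+o_{\mathsf P}(1)\}$ uniformly on $J$. In case 1 this follows from Lemma A.2(b). In case 2 it holds because $\sum_J\|x_j\||\varepsilon_j|=O_{\mathsf P}(n^{1/2})$, so that $d=O_{\mathsf P}(n^{-1/2})$. By (A.9),
$$T_{\hat h}\le T_h=Z_3^2+(Z_4+\alpha)^2+o_{\mathsf P}(1).$$

Suppose $\hat S$ has the oracle property, and let the notation now refer to $\hat S$. It is regular, with $A=O_{\mathsf P}(n^{1/2})$, $R\subset J$ and $\max_i|w_i|=o_{\mathsf P}(1)$. The event $Z_4<-C$ has probability bounded away from zero. On it, (A.9) and the last display force $(24h_\circ)^{-1/2}A_R\ge\alpha-o_{\mathsf P}(1)$. By (A.1), Lemma A.4(b) and (A.11),
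$$h_\circ v'(d-d_\circ)\ge cA_R/2-o_{\mathsf P}(n^{1/2}).$$
The right side is at least a positive multiple of $n^{1/2}$, a contradiction. □

### A.5 Proofs for §5 and §6

**Proof of Theorem 5.1.** Let $h$ be random, with $z=(h-h_\circ)\log^2n/(24h_\circ)^{1/2}=O_{\mathsf P}(1)$. We show that
$$T_h=Z_3^2+(Z_4+4z^+-z^-)^2+o_{\mathsf P}(1),\tag{A.12}$$
where the extra assumptions in (b) are used only for $z>0$. The two signs can be treated separately. Note that $b^4=4\log^2n$.

1. *Let $h=h_\circ-k$ with $k\ge0$.* The set $S_h$ is regular, with $A=O_{\mathsf P}(n^{1/2})$ by Lemma A.2(e). Since $A_R\le A_D$, Lemma A.2(d) gives $A_R=o_{\mathsf P}(n^{1/2})$. Hence $b^4|R_1|=o_{\mathsf P}(n^{1/2})$. The same bound holds for $R_0$ by Lemmas A.2(b) and A.4(a). Thus $b^4|D|=b^4k+o_{\mathsf P}(n^{1/2})$.

   By Lemma A.4(a), the residuals on $D$ are at least $\{2^{-1/2}-o_{\mathsf P}(1)\}b$ in absolute value, and they differ from the errors by $o_{\mathsf P}(1)$. For any $\eta>0$, only $O_{\mathsf P}(n^{1/2-\eta})$ 'good' errors exceed $(2^{-1/2}+\eta)b$ in absolute value. These contribute $o_{\mathsf P}(n^{1/2})$ to $A_D$. So $A_D=b^4k/4+o_{\mathsf P}(n^{1/2})$, and (A.9) gives (A.12).

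2. *Let $h=h_\circ+k$ with $k>0$.* There are $\lceil n^{1/2}\rceil$ 'outliers' with $|\varepsilon_j|\le\{1+o_{\mathsf P}(1)\}b$. Call them near. Adding $k$ of them to $\zeta$, and evaluating the residuals at $d_\circ$, gives $hs^2\le h_\circ\hat\sigma_\zeta^2+O_{\mathsf P}(kb^2)$. So $S_h$ is regular. By (A.4) and Lemma A.2(e),
$$B\le2B_D+O_{\mathsf P}(kb^2)=O_{\mathsf P}(n^{1/2}/b^2)+o_{\mathsf P}(B).$$
Hence $n\|d\|^2=o_{\mathsf P}(n^{1/2})$. It follows that $A_D$ and $|D|$ are $O_{\mathsf P}(n^{2/5})$, and $|R|=k+O_{\mathsf P}(n^{2/5})$.

   W.h.p., at least $n^{1/2}/2$ near 'outliers' are therefore not retained. The smallest $w_j^2$ among them is at most $2n^{-1/2}\|d\|^2\sum_{j\notin\zeta}\|x_j\|^2=o_{\mathsf P}(b^2)$. Stability gives $\rho\le\{1+o_{\mathsf P}(1)\}b$, so $A=O_{\mathsf P}(n^{1/2})$. By Lemma A.4(c,d), $\max_i|w_i|=o_{\mathsf P}(1)$, and thus $|r_j|=\{1+o_{\mathsf P}(1)\}b$ uniformly on $R$. So $A_R=b^4k+o_{\mathsf P}(n^{1/2})$, and (A.9) gives (A.12).

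For (a), choose $h\le h_\circ$ with $z=-Z_4^++o_{\mathsf P}(1)$. If $h_\circ=n$, then (A.3) and Theorem 3.1(a) show that (A.12) also holds at $\hat h$, where $z\le0$. This gives equality.

For (b), choose $h$ with $z=-Z_4^++Z_4^-/4+o_{\mathsf P}(1)$. This gives $T_{\hat h}\le Z_3^2+o_{\mathsf P}(1)$. By Theorem 3.1(a), (A.12) holds at $\hat h$. Hence $Z_4+4z^+-z^-=o_{\mathsf P}(1)$ there, which is the claim. □

**Proof of Theorem 6.1.** Let $h_1=h_\circ-\lceil n^{9/20}\rceil$. By (A.3) and Lemmas A.1(b), A.2(e), the set $S_{h_1}$ is regular with $A=o_{\mathsf P}(n^{1/2})$. So $T_{h_1}=O_{\mathsf P}(1)$ by (A.9), and $\tilde h\le h_1$ w.h.p.

Now let $S=S_{\tilde h}$. It is regular by (A.3) and Lemma A.1(a). By (A.8),
$$A=O_{\mathsf P}\{(nc_n)^{1/2}\}=o_{\mathsf P}(n^{1/2}b^2).$$
Lemma A.4(a) gives the rate for $\tilde h$, and $n\|d\|^4=o_{\mathsf P}(1)$. On the event $\rho>0.9b$, (A.6) gives $|D|=O_{\mathsf P}(n^{2/5})$. But $|D|\ge n^{9/20}$ w.h.p., so that event has vanishing probability. Thus $R_1$ is empty w.h.p., and Lemma A.4(c) completes the proof. □

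**Proof of Theorem 6.2.** By Assumption 2.1(ii), every candidate for $V$ has eigenvalues at least $c^3$. A subset of $\zeta$ gives a candidate with eigenvalues at most 2. So the eigenvalues of $V$ are bounded away from zero and infinity.

The remaining 'outliers' therefore have $\max\|x_j\|^2=o(\log n)$, which gives Assumption 2.2. The deleted 'good' observations form a non-random set $\zeta_0$, and Assumption 2.1(i) gives $|\zeta_0|+\sum_{\zeta_0}\|x_i\|^2=o(n)$. The screened sample thus satisfies Model 2.1 and Assumption 2.1. Theorem 6.1, applied along subsequences where the proportions converge, gives the oracle property relative to $\zeta\setminus\zeta_0$.

Finally, $\hat\beta_{\zeta\setminus\zeta_0}-\hat\beta_\zeta$ has mean zero and variance
$$\Big(\sum_{\zeta\setminus\zeta_0}x_ix_i'\Big)^{-1}-\Big(\sum_\zeta x_ix_i'\Big)^{-1}=o(1/n).$$
The two variance estimators differ by $o_{\mathsf P}(n^{-1/2})$, since $\sum_{\zeta_0}H_2(\varepsilon_i)=o_{\mathsf P}(n^{1/2})$. □

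## B Proofs of the thresholds

### B.1 Explosive sequences

We keep the normalization and notation of Appendix A, with $S=\hat S$. Suppose $s$ is not $O_{\mathsf P}(1)$. Since $T_{\hat h}=O_{\mathsf P}(1)$, we can pass to a subsequence and select one outcome for each $n$ so that
$$s\to\infty,\qquad\hat\kappa_3\to0,\qquad\hat\kappa_4\to0,\qquad\sum_\zeta\varepsilon_i^4\le4n.$$
The outcomes can also be required to satisfy any other condition that holds w.h.p. Call such a deterministic sequence *explosive*. We pass to further subsequences as needed.

By (A.3), $h>h_\circ$. By (A.2), we may assume $d/s\to v$. The standardized residuals $u_i=r_i/s$ have first four moments on $S$ tending to $0,1,0,3$. All but $o(n)$ 'good' observations have $|\varepsilon_i|\le s^{1/2}$. Among these, the $u_i$ belonging to a fixed regressor value $x$ tend uniformly to $-v'x$.

**Lemma B.1.** *In an explosive sequence, let $I$ be index sets with $\max_I|u_i-a|\to0$. Then*
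$$\limsup|I\cap S|/h\le2/(3+a^4)\le2/3.$$
*If $I\not\subset S$ for infinitely many $n$, then $a^2\ge3$, and the bound is at most $1/6$.*

*Proof.* Let
$$Q_a(u)=1+au+(a^2-1)(u^2-1)/2.$$
The average of $Q_a^2(u_i)$ over $S$ tends to $1+a^2+(a^2-1)^2/2=(3+a^4)/2=Q_a(a)$. It is at least $\{Q_a^2(a)+o(1)\}|I\cap S|/h$. This gives the first claim. If $I\not\subset S$, stability gives $\max_Su_i^2\le a^2+o(1)$. But $\max_Su_i^2\ge h^{-1}\sum_Su_i^4\to3$. □

**Lemma B.2.** *In an explosive sequence, suppose $|R|/h\to q\le1/3$ and $\ell(S)\to\ell<1$. Then $\ell\ge\Psi(q)$.*

*Proof.* We may assume $h^{-1}\sum_{S\cap\zeta}u_i^2\to\omega$. Since $\sum_\zeta(u_i+v'x_i)^2=o(n)$, both $h^{-1}\sum_{S\cap\zeta}(v'x_i)^2$ and $-h^{-1}\sum_{S\cap\zeta}u_iv'x_i$ tend to $\omega$. By the normal equations, $h^{-1}\sum_Ru_jv'x_j\to\omega$. By the definition of $\ell(S)$,
$$\sum_R(v'x_j)^2\le\frac{\ell(S)}{1-\ell(S)}\sum_{S\cap\zeta}(v'x_i)^2.$$
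The Cauchy–Schwarz inequality gives $\omega^2\le(1-\omega)\omega\ell/(1-\ell)$, and so $\omega\le\ell$.

Let $q_n,\omega_n$ be the finite-sample values of $q,\omega$. Applying Cauchy–Schwarz on $S\cap\zeta$ and on $R$ separately,
$$\frac1h\sum_Su_i^4\ge\frac{\omega_n^2}{1-q_n}+\frac{(1-\omega_n)^2}{q_n}=1+\frac{(1-q_n-\omega_n)^2}{q_n(1-q_n)}.\tag{B.1}$$
In the limit, $(1-q-\omega)^2\le2q(1-q)$. Hence $\omega\ge\Psi(q)$. □

**Lemma B.3.** *If $T_n=o_{\mathsf P}(1)$, then $\hat\sigma\to\infty$ in probability. If, in addition, no explosive sequence has $v=0$, then $\|\hat\beta\|\to\infty$ in probability.*

*Proof.* Fix $M$. Apply Theorem 3.1(a) to the set that equals $\hat S$ when $\hat\sigma\le M$ and $S_{h_\circ}$ otherwise. On $\{\hat\sigma\le M\}$ it gives $Z_3^2\le T_n+o_{\mathsf P}(1)=o_{\mathsf P}(1)$. As $Z_3$ has a continuous limit law, $\mathsf P(\hat\sigma\le M)\to0$. If $\mathsf P(\|\hat\beta\|\le M)$ did not vanish, we could then select an explosive sequence with $v=0$. □

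### B.2 Proofs for §4

For the positive statements it suffices, by Theorem 3.1, to rule out explosive sequences. Since $h>h_\circ$, such a sequence drops at most $(1-\lambda)n+o(n)$ observations.

**Proof of Theorem 4.1.** (a) An explosive sequence retains at least $(2\lambda-1)n+o(n)$ 'good' observations, and $2\lambda-1>1/6$. By Lemma B.1, all but $o(n)$ of them are retained. Their limiting share of $S$ is then at least $\lambda>2/3$, contradicting the same lemma.

(b) Choose $a>0$ with $2/(3+a^4)=h_\circ/n$. Its limit lies in $(0,1)$. The quadratic $Q_a$ has roots $z_1<a<z_2$, with $z_1+z_2=2a/(1-a^2)$.

For $Z$ standard normal, $\mathsf EQ_a(Z)P(Z)=P(a)$ for each polynomial $P$ of degree at most two. So $(u-a)Q_a(u)$ is orthogonal to linear functions, and the interpolatory quadrature on $z_1,a,z_2$ is exact up to degree four. Its weights are expectations of squared Lagrange polynomials, hence positive. The weight at $a$ is $1/Q_a(a)=h_\circ/n$.

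Give the 'outliers' the values $\xi_j=n^2(z_1-a)$ and $\xi_j=n^2(z_2-a)$, in numbers obtained by rounding $n$ times the other two weights. The full sample has $\hat\kappa_3,\hat\kappa_4=O_{\mathsf P}(1/n)$, so $T_n=o_{\mathsf P}(1)$. By Lemma B.3, $\hat\sigma$ diverges.

In an explosive sequence, the limiting 'good' share of $S$ lies between $2\lambda-1$ and $2/3$. Hence $s$ has exact order $n^2$. If $\hat h/n$ were consistent, comparison with a superset of $\zeta$ would give $\hat\sigma=o_{\mathsf P}(n^2)$. So $\hat h/n$ is inconsistent.

Suppose an explosive sequence has $v=0$, and let $a,z_1,z_2$ now denote limits. The limit law of the retained $u_i$ is supported on $0,y_1,y_2$, where $y_k=t(z_k-a)$ for some $t>0$. Its moments give
$$0=\mathsf E\,u(u-y_1)(u-y_2)=-(y_1+y_2).$$
This contradicts $z_1+z_2\ne2a$. By Lemma B.3, $|\hat\mu|$ diverges.

(c) Select an explosive sequence in which all but $o(n)$ of the values $\varepsilon_i/b$ tend uniformly to $0$ for 'good' observations and to $\pm1$ for 'outliers'.

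If $s/b\to\infty$, all but $o(n)$ of the $u_i$ tend to one point. If $s/b\to0$, the 'outliers' have $|u_j|\to\infty$, so only $o(n)$ are retained. Both cases contradict Lemma B.1. So we may assume $b/s\to t\in(0,\infty)$. As $h\le\bar\lambda n$, some observation with $|\varepsilon_i|\le2b$ is dropped, and stability shows that $\rho/s$ is bounded.

The limit law of the retained $u_i$ therefore has moments $0,1,0,3$ and is supported on $a-t,a,a+t$, where $a=-v$. The polynomial $P(u)=(u-a)^3-t^2(u-a)$ vanishes on this support. The equations $\mathsf E\,uP(u)=0$ and $\mathsf EP(u)=0$ read
$$t^2=3+3a^2,\qquad a(t^2-3-a^2)=0.$$
So $a=0$, and the masses are $1/6,2/3,1/6$.

As $S$ is stable and has 'outliers' on both sides, it contains $\zeta$. Hence, for some $c>0$, at least $cn$ dropped 'outliers' lie on one side, say within $o(b)$ of $b$. Taking $c$ small, swap them for retained 'outliers' within $o(b)$ of $-b$. The second moment about zero changes by $o(b^2)$, while the mean moves from $o(b)$ to at least $cb$. The variance falls, contradicting the definition of LTS. □

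**Proof of Theorem 4.2.** In an explosive sequence, $q\le(1-\lambda)/\lambda<1/3$ and $\ell\le\ell^*<1$. Lemma B.2 gives $\ell^*\ge\Psi(q)\ge\Psi\{(1-\lambda)/\lambda\}$, a contradiction. The last statement follows from Theorem 3.2(b,c). □

**Proof of Theorem 4.3.** The regressors are bounded, and $\underline\lambda>1-\lambda/2$ gives Assumption 2.1(ii). So Assumptions 2.1, 2.2 hold and $\Lambda_n\to0$.

(a) Since $1-\lambda\le\ell_L<\Psi(1-\lambda)$, we have $\lambda>(3+\sqrt3)/6$. An explosive sequence retains at least $(3\lambda/2-1)n+o(n)$ observations from each of the two 'good' groups, and $3\lambda/2-1>1/6$. By Lemma B.1, all but $o(n)$ 'good' observations are retained. Hence $q\le1-\lambda$ and $\ell\le\ell_L$, contradicting Lemma B.2.

(b) In this construction, evaluate $\lambda$, $\ell_L$ and $\Psi=\Psi(1-\lambda)$ with $h_\circ/n$ in place of $\lambda$. Let $x_{i2}$ be the second regressor, and put
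$$f=\Big(\frac\Psi\lambda\Big)^{1/2},\qquad g=\Big(\frac{1-\Psi}{1-\lambda}\Big)^{1/2},\qquad\theta=\frac{\lambda f}{(1-\lambda)Lg}.$$
For large $n$, $\theta^2=\Psi(1-\ell_L)/\{(1-\Psi)\ell_L\}<1$.

Define $u_i^*=-fx_{i2}$ for 'good' observations. Define $u_j^*=\pm g\operatorname{sign}(x_{j2})$ for 'outliers', with the plus sign for a rounded fraction $(1+\theta)/2$ of each half. Up to $O(1/n)$, the average of $u_i^*x_i$ is zero and the first four moments of $u_i^*$ are $0,1,0,3$. The fourth moment follows from the identity in (B.1) with $\omega=\Psi$.

The numbers $e_i=u_i^*+fx_{i2}$ vanish on $\zeta$. Set $\xi_j=n^2e_j$ if $e_j\ne0$, and $\xi_j=1$ otherwise. The full-sample residuals are $n^2\{u_i^*+O_{\mathsf P}(1/n)\}$, uniformly in $i$. So $T_n=o_{\mathsf P}(1)$.

If an explosive sequence had $v=0$, Lemma B.1 with $a=0$ would show that all but $o(n)$ 'good' observations are retained. Their limiting share would exceed $2/3$, which that lemma excludes. Lemma B.3 completes the proof. □
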